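\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Qs}{Q^\star}
\newcommand{\Qh}{\widehat Q_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sh}{Sh}

\title{\textbf{Imaginative Generation without a Spectral Floor:\\
When the Target Exists and How to Learn It at the Optimal Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaginative Generative AI (IGA) replaces the law $P$ of a generator by the
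minimizer of $\KL(Q\|P)-\lambda H(Q)$, where $H$ is the von Neumann entropy of a
kernel covariance. Farnia, Goli and Gohari proved that this minimizer exists and
is a self-consistent exponential tilt, provided that the features are continuous
and finite-dimensional and the entropy is smoothed. We remove all three
hypotheses. For any measurable features in a separable Hilbert space, a
self-consistent tilt exists \textbf{if and only if} the objective is bounded
below. It is unique and obeys a sharp tail bound. For Gaussian and Laplace
kernels, the criterion is that $\sum_jp_j^{1/(1+\lambda)}<\infty$, where the
$p_j$ are the probabilities of the unit cubes of the embedding space. We then make
the theorem constructive. A \textbf{single pass} over $n$ samples from $P$, with
no fixed-point solver and no tuning parameter, yields a bounded tilt whose
expected squared Hellinger error is
$O_\lambda\bigl(\sum_i\min\{\mu_i,1/n\}^{1/(1+\lambda)}\bigr)$, where the $\mu_i$
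are the covariance eigenvalues of $P$. This rate is \textbf{minimax optimal} for
every eigenvalue decay. In dimension $d\ge3$, a pilot of size
$\Theta_\lambda((d/\delta)^{1+\lambda})$ is necessary and sufficient to reach a
small KL error $\delta$.
\end{abstract}

\section{Introduction}
\begin{center}
\textit{``What is now proved was once only imagin'd.''}\\[0.4em]
--- \textsc{William Blake}
\end{center}

A generative model is usually trained to copy its data, and in practice it often
ends up less diverse than the data \cite{bias}. The IGA framework of Farnia, Goli
and Gohari \cite{iga} responds by changing the distribution from which one aims to
sample. Given the law $P$ of a pretrained generator and a multiplier $\lambda$, it
considers
\begin{equation}\label{eq:F}
  \min_Q\;F_\lambda(Q):=\KL(Q\|P)-\lambda H(Q),
\end{equation}
where $H(Q)$ is the logarithm of the Vendi score \cite{vendi} of $Q$. The main
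theorem of that work \cite[Theorem~1]{iga} states that the minimizer exists, is
unique, has a bounded density ratio, and solves
\begin{equation}\label{eq:intro-tilt}
  \Qs(dx)\;\propto\;P(dx)\exp\bigl(\lambda G_{\Qs}(x)\bigr)
\end{equation}
for an energy $G_{\Qs}$ determined by the covariance of $\Qs$ itself.

The theorem assumes a continuous feature map into $\R^d$, and it smooths the
entropy by mixing the covariance with a \textbf{spectral floor}
$\varepsilon I/d$. Its bound on the density ratio is
$(d/\varepsilon)^{\lambda(1-\varepsilon)}$, which diverges as $\varepsilon\to0$ or
$d\to\infty$. It therefore covers neither the Vendi score itself nor the Gaussian
kernel, which the experiments of \cite{iga} approximate by random features. It also
gives no procedure for finding the potential in \eqref{eq:intro-tilt}. Both the
convergence of a solver and a finite-sample analysis are left open in \cite{iga}.
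We address the following question:
\begin{center}
\emph{When does the unsmoothed IGA target exist, and how many samples\\
from the generator does it take to learn its potential?}
\end{center}
Both answers are governed by the exponent $\alpha=1/(1+\lambda)$.\vspace{2mm}

\noindent\textbf{(Part I) Existence of the Target.}
Equation \eqref{eq:intro-tilt} is solvable exactly when \eqref{eq:F} is bounded
below. This always holds in finite dimension, and more generally whenever the
covariance eigenvalues $\mu_i$ of $P$ satisfy $\sum_i\mu_i^\alpha<\infty$. With
the Gaussian kernel and a heavy-tailed embedding, the target ceases to exist at a
finite multiplier that we compute.\vspace{2mm}

\noindent\textbf{(Part II) Learning the Target.}
The truncated sum $\sum_i\min\{\mu_i,1/n\}^\alpha$ is the minimax error of
learning the potential from $n$ samples. It is attained by weighting each new
sample with the current potential and adding it to a running covariance. A ridge
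of size $t^{-\alpha}$ at step $t$ takes the place of the fixed floor.\vspace{2mm}

\noindent Our contributions are these:
\begin{itemize}[leftmargin=1.5em]
\item We extend \cite[Theorem~1]{iga} to unsmoothed, measurable and
infinite-dimensional representations, under a necessary and sufficient condition
and with a sharp tail bound (Theorem~\ref{thm:main}).
\item We make the condition explicit for Gaussian, Laplace and similar kernels
(Theorem~\ref{thm:kernel}).
\item We give a one-pass algorithm that converges whenever the target exists, with
a dimension-free finite-sample bound (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all ways of learning a potential
(Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout, $P$ is a probability measure on an arbitrary measurable space $\cX$.
The case $\lambda=0$ is trivial, so we take $\lambda>0$ and write
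\[
  \alpha:=\frac1{1+\lambda},\qquad \beta:=1-\alpha=\alpha\lambda .
\]

\subsection{Representations and Covariance Operators}

Let $\cH$ be a real separable Hilbert space. A \emph{representation} assigns to
each $x\in\cX$ a positive semidefinite operator $\Gamma(x)$ on $\cH$ of unit
trace, measurably in trace norm. The covariance of a distribution $Q$ is
$\Sigma_Q:=\int\Gamma\,dQ$, and $\mu_1\ge\mu_2\ge\cdots$ denote the eigenvalues of
$\Sigma_P$. For a unit-norm feature map $\phi$, the two cases of interest are
\begin{equation}\label{eq:cases}
  \Gamma(x)=\phi(x)\phi(x)^\top
  \qquad\text{and, when }\cH=\R^d,\qquad
  \Gamma(x)=(1-\varepsilon)\phi(x)\phi(x)^\top+\tfrac{\varepsilon}{d}I .
\end{equation}
The first is the unsmoothed problem. The second is the smoothed problem of
\cite{iga}.

\subsection{Spectral Entropy and Self-Consistency}

For a positive trace-class operator $A$ and a bounded positive operator $B$,
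define the cross entropy, the entropy and the energy by
\[
  C(A,B):=\lim_{s\downarrow0}-\Tr\bigl(A\log(B+sI)\bigr),\qquad
  S(A):=C(A,A),\qquad G_B(x):=C(\Gamma(x),B).
\]
The limit is monotone and lies in $(-\infty,\infty]$. We set $H(Q):=S(\Sigma_Q)$
and $G_Q:=G_{\Sigma_Q}$, and write $D(A\|B)\ge0$ for the quantum relative entropy
(Appendix~\ref{app:prelim}). The objective $F_\lambda$ is defined on
$\{Q:\KL(Q\|P)<\infty\}$, with values in $[-\infty,\infty)$, and $\inf F_\lambda$
is its infimum over that set.

\begin{definition}[Self-consistent tilt]\label{def:sc}
A distribution $Q$ is \emph{self-consistent} if
$Z_Q:=\E_P[e^{\lambda G_Q(X)}]<\infty$ and
$Q(dx)=Z_Q^{-1}e^{\lambda G_Q(x)}P(dx)$.
\end{definition}

In the smoothed case of \eqref{eq:cases}, $H$ is the entropy $H_\varepsilon$ of
\cite{iga}, and $G_Q$ differs from their energy by a constant in $x$.
Definition~\ref{def:sc} is then exactly their tilt relation.

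\section{The IGA Target without a Spectral Floor}\label{sec:target}

\subsection{Existence, Optimality and Tails}

Without the floor, $H$ need not be differentiable. In infinite dimension it is
also unbounded and fails to be upper semicontinuous, so the compactness argument
of \cite{iga} is unavailable. The next theorem needs none of these properties.

\begin{theorem}[The target for a general representation]\label{thm:main}
For every representation, every $P$ and every $\lambda>0$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{Existence and uniqueness.} A self-consistent distribution $\Qs$
exists if and only if $\inf F_\lambda>-\infty$, and this holds whenever
$\Tr\Sigma_P^\alpha<\infty$. When it exists, $\Qs$ is unique and has the same null
sets as $P$, and $W:=Z_{\Qs}^{\alpha}$ satisfies
$1\le e^{\beta H(P)}\le W\le\Tr\Sigma_P^\alpha$.

\item \textbf{Optimality.} If $\Qs$ exists, then $\inf F_\lambda=-\log Z_{\Qs}$,
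and every $Q$ with $\KL(Q\|P)<\infty$ satisfies
\begin{equation}\label{eq:pyth}
  F_\lambda(Q)=\inf F_\lambda+\KL(Q\|\Qs)+\lambda D(\Sigma_Q\|\Sigma_{\Qs}).
\end{equation}
Hence every minimizing sequence converges to $\Qs$, and $\Qs$ is the unique
minimizer if $\KL(\Qs\|P)<\infty$. The last condition holds whenever
$\inf F_{\lambda'}>-\infty$ for some $\lambda'>\lambda$.

\item \textbf{Sharp tail bound.} If $\Qs$ exists, then for every measurable set
$E$,
\begin{equation}\label{eq:tail}
  \Qs(E)\le\frac1W\Tr\Bigl[\Bigl(\int_E\Gamma\,dP\Bigr)^{\alpha}\Bigr].
\end{equation}

\item \textbf{Finite dimension.} If $\dim\cH=d<\infty$, then $\Qs$ exists and is
the unique minimizer, and $d\Qs/dP$ lies almost surely between two positive
constants. Moreover, $\Qs(E)\le(d\,e^{-H(P)})^{\beta}P(E)^\alpha$ for every
measurable $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:target}.
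\end{proof}

Part (iv), applied to the smoothed representation, recovers all three assertions
of \cite[Theorem~1]{iga}. It shows that they persist at $\varepsilon=0$, and its
bound on the amplification of rare events is uniform in $\varepsilon$. For the
smoothed problem, identity \eqref{eq:pyth} appears in the appendix of \cite{iga}.

\begin{example}[Orthogonal features]\label{ex:orth}
Let $\cX$ be countable, let $\Gamma(i)=e_ie_i^\top$ for orthonormal vectors $e_i$,
and let $p_i=P(\{i\})$. On the support of $P$, self-consistency reads
$q_i=p_iq_i^{-\lambda}/Z$. It is solvable exactly when $\sum_ip_i^\alpha<\infty$,
and then $\Qs$ is the classical escort distribution
\[
  q_i^\star=p_i^\alpha/W,\qquad W=\textstyle\sum_ip_i^\alpha .
\]
Every spectrum arises in this way, so no weaker condition on the spectrum alone
can replace $\Tr\Sigma_P^\alpha<\infty$. Here \eqref{eq:tail} is an equality for
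every $E$. The density ratio $p_i^{-\beta}/W$ is unbounded when the support is
infinite, so the boundedness in (iv) does not extend to infinite dimension.
\end{example}

\subsection{Gaussian and Laplace Kernels: the Critical Multiplier}

Let $z:\cX\to\R^m$ be a measurable embedding, and let $k$ be a positive
semidefinite kernel on $\R^m$ with $k(y,y)=1$. Take $\Gamma=\phi\phi^\top$, where
$\phi(x)=k(z(x),\cdot)$ lies in the reproducing kernel Hilbert space. Suppose
that, for some $c_0,\gamma>0$ and all $y,y'$,
\begin{equation}\label{eq:kernel}
  1-k(y,y')\le c_0\|y-y'\|^\gamma,\qquad
  k(y,y')^2\le c_0(1+\|y-y'\|)^{-m-1}.
\end{equation}
Gaussian and Laplace kernels of any bandwidth satisfy these conditions.

\begin{theorem}[Explicit existence criterion]\label{thm:kernel}
Assume \eqref{eq:kernel}, and put $p_j:=P\bigl(z(X)\in j+[0,1)^m\bigr)$ for
$j\in\mathbb Z^m$. Then $\Qs$ exists if and only if
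$\sum_jp_j^{1/(1+\lambda)}<\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:target}.
\end{proof}

For a bounded embedding the sum has finitely many nonzero terms. The exact
Gaussian-kernel problem then has a unique, self-consistent minimizer for every
$\lambda$. If instead $z(X)$ has a density comparable to $(1+\|y\|)^{-m-\zeta}$,
as a Student distribution with $\zeta$ degrees of freedom does, then
$p_j\asymp(1+\|j\|)^{-m-\zeta}$. In that case the target exists precisely for
$\lambda<\zeta/m$.

\section{One-Pass IGA: Learning the Potential from a Pilot Batch}\label{sec:learn}

In \cite{iga}, a potential is estimated from a pilot batch and then frozen, so
that later samples are independent. We formalize this step as follows. A
\emph{learning rule} knows $\Gamma$ and $\lambda$, observes independent samples
$X_1,\dots,X_n\sim P$, may randomize, and outputs a weight $w:\cX\to(0,\infty)$.
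The deployed distribution is
\[
  Q_w(dx):=w(x)P(dx)/\E_P[w].
\]
We use the Hellinger-type loss
$\ell(Q,Q'):=1-\bigl(\int\sqrt{dQ\,dQ'}\bigr)^2$. It is symmetric, and Jensen's
inequality gives
\begin{equation}\label{eq:loss}
  \ell(Q,Q')\le1-e^{-\KL(Q\|Q')}\le\KL(Q\|Q').
\end{equation}

The experiments of \cite{iga} build the potential from the unweighted covariance
of the pilot. That rule is not consistent for $\Qs$. In Example~\ref{ex:orth} with
finite support, even an infinite pilot gives probabilities proportional to
$p_i^{1-\lambda}$ instead of $p_i^{1/(1+\lambda)}$.

\subsection{The Algorithm and Its Guarantee}

\paragraph{One-pass IGA.}
Start from $A_0=0$. For $t=1,\dots,n$, set
\begin{equation}\label{eq:alg}
  B_t=\frac{A_{t-1}}{t}+t^{-\alpha}I,\qquad
  w_t(x)=\exp\bigl(\lambda G_{B_t}(x)\bigr),\qquad
  A_t=A_{t-1}+w_t(X_t)\,\Gamma(X_t).
\end{equation}
Draw $J$ uniformly from $\{1,\dots,n\}$, independently of the pilot, and deploy
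$\Qh:=Q_{w_J}$.\vspace{2mm}

The size of the ridge comes from a balance. Since $B_t\succeq t^{-\alpha}I$, we
have $0<w_t\le t^\beta$. The next sample therefore adds at most
$t^{\beta-1}I=t^{-\alpha}I$ to $A_{t-1}/t$, and this is the ridge again. Thus
\begin{equation}\label{eq:dominate}
  A_t/t\preceq B_t\qquad\text{whatever the value of }X_t .
\end{equation}
For a nonnegative sequence $\mu=(\mu_i)$, define
\[
  \Psi_n(\mu):=\sum_i\min\{\mu_i,1/n\}^{\alpha}.
\]

\begin{theorem}[Finite-sample guarantee]\label{thm:upper}
Suppose that $\Qs$ exists, and let $W\ge1$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{Dimension-free rate.} For every $n\ge1$,
\[
  \E\,\ell(\Qh,\Qs)\le\E\bigl[1-e^{-\KL(\Qh\|\Qs)}\bigr]
  \le(1+\lambda)\Bigl(2+\frac1\lambda\Bigr)\frac{\Psi_n(\mu)}{W}.
\]
\item \textbf{Finite dimension.} If $\dim\cH=d<\infty$, then for every $n\ge1$,
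\[
  \E\,\KL(\Qs\|\Qh)+\E\bigl[1-e^{-\KL(\Qh\|\Qs)}\bigr]
  \le\frac{(1+\lambda)\,d}{W\,n^{1/(1+\lambda)}} .
\]
\item \textbf{Universal consistency.} Even if $\Psi_n(\mu)=\infty$, we have
$\KL(\Qh\|\Qs)\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

Part (ii) holds for every $P$ and every $\varepsilon\in[0,1)$, with no lower bound
on any eigenvalue. It is linear in $d$, although the potential has order $d^2$
parameters.

\begin{remark}[Implementation]
For $\Gamma=\phi\phi^\top$, the potential
$\log w_t=-\lambda\phi^\top(\log B_t)\phi$ is a bounded quadratic form, as
required by the diffusion guidance of \cite{iga}. It can be evaluated from kernel
values alone. If $Y$ has columns $\sqrt{w_s(X_s)}\,\phi(X_s)$ for $s<t$, and
$v=Y^\top\phi(x)$, then $G_{B_t}(x)=\alpha\log t-v^\top\psi(Y^\top Y)v$ with
$\psi(u)=u^{-1}\log(1+u/t^\beta)$. With only black-box access to $P$, accepting
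$X\sim P$ with probability $w_J(X)/n^\beta$ gives exact independent samples from
$\Qh$.
\end{remark}

\subsection{A Matching Lower Bound}

Call a sequence $1=\bar\mu_1\ge\bar\mu_2\ge\cdots\ge0$ with $\bar\mu_3>0$ a
\emph{spectral envelope}. Put
\[
  \eta:=\arctan(2^{-\alpha})-\arctan(1/2)>0,\qquad
  c_\lambda:=\frac{\sin^2\eta}{320}.
\]

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\bar\mu$ be a spectral envelope, let $n\ge1/\bar\mu_3$, and use orthogonal
features on $\cX=\{i:\bar\mu_i>0\}$. For every learning rule there is a finitely
supported $P$, with $\mu_i\le\bar\mu_i$ for all $i$, such that
\[
  \E\,\ell(Q_w,\Qs)\ge c_\lambda\min\{1,\Psi_n(\bar\mu)\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

\begin{corollary}[Optimal pilot size]\label{cor:minimax}
Consider all pairs $(\Gamma,P)$ for which $\Qs$ exists and $\mu_i\le\bar\mu_i$ for
all $i$. For $n\ge1/\bar\mu_3$, the minimax value of $\E\,\ell(Q_w,\Qs)$ is
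$\Theta_\lambda(\min\{1,\Psi_n(\bar\mu)\})$, and one-pass IGA attains it without
knowing $\bar\mu$. In particular:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For representations of dimension $d\ge3$ and $0<\delta<c_\lambda$, the pilot
size needed to guarantee $\E\,\ell(Q_w,\Qs)\le\delta$, or
$\E\,\KL(\Qs\|Q_w)\le\delta$, is $\Theta_\lambda((d/\delta)^{1+\lambda})$.
\item For $\bar\mu_i=i^{-s}$, the minimax error is
$\Theta_{\lambda,s}(n^{1/s-1/(1+\lambda)})$ if $s>1+\lambda$, and it stays bounded
away from zero if $0<s\le1+\lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:loss},
$\ell\le1$ and $W\ge1$. For (i), the envelope $\bar\mu_i=\mathbf 1\{i\le d\}$ has
$\Psi_n(\bar\mu)=dn^{-\alpha}$. For (ii), split the sum at $i=n^{1/s}$.
\end{proof}

\section{Conclusion and Discussion}

The IGA target needs neither a spectral floor nor finite-dimensional features. It
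exists whenever its objective is bounded below, and in every such case one pass
over samples from the generator learns it. The lower bound puts a price on
diversity: in the worst case, each unit increase of $\lambda$ raises the exponent
of the required pilot size by one.

Our rates are optimal up to factors that depend on $\lambda$, and we have not
optimized those factors. The lower bound concerns the unsmoothed problem and a
worst-case representation, so a fixed $\varepsilon>0$ or a particular kernel may
allow faster rates. Our guarantees concern the tilted law $\Qh$. A guided diffusion
sampler has additional initialization, score, guidance and discretization errors,
which are discussed in \cite{iga}. We report no experiments.

\appendix

\section{Related Work}

\paragraph{Distribution-level rewards.}
The objective, the energy and the tilt relation come from \cite{iga}, which is the
closest work. Howard and N\"usken \cite{howard} derive a self-consistent tilt for
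general distributional rewards and use it to steer diffusion models. Kernel von
Neumann entropy is developed in \cite{bach}, and its maximization is studied in
\cite{wu,bias}. To our knowledge, the existence criteria, the tail bound and the
minimax rate given here have not appeared before.

\paragraph{Existence without compactness.}
Proving that an optimizing sequence is Cauchy, by means of a mixture identity for
relative entropy, is a method of Csisz\'ar \cite{csiszar} and Tops{\o}e
\cite{topsoe}. Related arguments produce optimal output states of channels
\cite{shirokov,nakiboglu}, where an optimal input need not exist. We use this
method in Lemma~\ref{lem:fixed}. Working with unnormalized measures then lets us
identify the limit as an exact tilt, with no loss of mass. Sums over unit cubes
like the one in Theorem~\ref{thm:kernel} occur in the Birman--Solomyak criteria for
trace ideals \cite[Chapter~4]{simon}.

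\paragraph{Iterative and online algorithms.}
Quantum Blahut--Arimoto methods \cite{ramakrishnan,he} optimize related entropic
objectives when the full problem is known. Here $P$ is seen only through samples.
Koolen, Kot{\l}owski and Warmuth \cite{koolen} predict density matrices by adding
a multiple of the identity to a running covariance. In \eqref{eq:alg}, the samples
are also weighted by the current prediction, and the added multiple grows with
those weights. Our analysis uses the be-the-leader inequality \cite{kalai} and
online-to-batch conversion \cite{cesa}.

\paragraph{Sample complexity of tilting.}
The works \cite{chatterjee,block,mandal} study tilts whose weight function is
given, whereas our weight depends on the unknown $P$. The exponent $1/\alpha$ also
appears in estimating the scalar $\sum_ip_i^\alpha$ or the R\'enyi entropy on $d$
symbols \cite{acharya,jiao,wang}. There, $O(d^{1/\alpha}/\log d)$ samples suffice
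for constant accuracy. Theorem~\ref{thm:lower}, which uses Assouad's hypercube
method \cite{assouad}, rules out such a logarithmic saving for learning the
potential.

\section{Extended Preliminaries}\label{app:prelim}

In this appendix $P$ may be any finite measure. For $a,b\ge0$, let
$\kappa(a,b):=a\log(a/b)-a+b$, with $\kappa(0,b)=b$ and $\kappa(a,0)=\infty$ for
$a>0$. Applying $\log u\le u-1$ at $u=\sqrt{b/a}$ gives
\begin{equation}\label{eq:kappa}
  \kappa(a,b)\ge(\sqrt a-\sqrt b)^2 .
\end{equation}
For nonnegative $f,g\in L^1(P)$, write
\[
  |g|:=\int g\,dP,\qquad \Sigma_g:=\int g\,\Gamma\,dP,\qquad
  K(g\|f):=\int\kappa(g,f)\,dP .
\]
Then $\Tr\Sigma_g=|g|$, and $g\mapsto\Sigma_g$ is a contraction from $L^1(P)$ to
the trace class. If positive trace-class operators $A,B$ have complete orthonormal
eigensystems $(a_i,u_i)$ and $(b_j,v_j)$, their relative entropy is
\[
  D(A\|B):=\sum_{i,j}\ip{u_i}{v_j}^2\kappa(a_i,b_j)\in[0,\infty].
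\]
It satisfies $D(A\|A)=0$ and $D(cA\|cB)=cD(A\|B)$ for $c>0$.

\begin{lemma}[Standard properties of cross entropy]\label{lem:cross}
Let $A$ be positive and trace class with eigensystem $(a_i,u_i)$, and let $B,B'$
be bounded and positive.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item We have $C(\int\Gamma\,dR,B)=\int G_B\,dR$ for every finite measure $R$, and
$C(A,cB)=C(A,B)-\Tr(A)\log c$ for $c>0$. Also $G_B\ge-\log\|B\|$, and
$C(A,\cdot)$ is lower semicontinuous in operator norm.
\item If $B\preceq B'$, then $C(A,B')\le C(A,B)$.
\item $C(A,B)\ge-\sum_ia_i\log\ip{u_i}{Bu_i}$.
\item If $B$ is trace class, then $C(A,B)+\Tr B=S(A)+\Tr A+D(A\|B)$ in
$(-\infty,\infty]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quantity $-\Tr(A\log(B+sI))$ is linear in $A$, norm continuous in $B$, at
least $-\Tr(A)\log(\|B\|+s)$, and increasing as $s\downarrow0$. This gives (i) by
monotone convergence. Part (ii) is L\"owner's theorem that the logarithm is
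operator monotone. Part (iii) is Jensen's inequality for the spectral measure of
$B$ at each $u_i$. For (iv), the array $c_{ij}=\ip{u_i}{v_j}^2$ has unit row and
column sums, and $C(A,B)=-\sum_{i,j}c_{ij}a_i\log b_j$. Sum the identity
\[
  -a_i\log b_j+b_j=-a_i\log a_i+a_i+\kappa(a_i,b_j)
\]
against $c_{ij}$. Every term is bounded below by a fixed multiple of $-a_i$, so
Tonelli's theorem applies.
\end{proof}

We will work with unnormalized weights. For $g\ge0$ such that $g$ and $g\log g$
are integrable, define
\[
  \Phi(g):=|g|-\alpha\int g\log g\,dP+\beta S(\Sigma_g)\in(-\infty,\infty].
\]
Also put $\Delta(g,f):=\alpha K(g\|f)+\beta D(\Sigma_g\|\Sigma_f)\ge0$.

\begin{lemma}[Gap identities]\label{lem:gap}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $g\ge0$ is bounded and $f\ge0$ is integrable, then in $(-\infty,\infty]$,
\begin{equation}\label{eq:affine}
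  \Phi(g)+\Delta(g,f)=|f|+\int g\,\bigl(\beta G_{\Sigma_f}-\alpha\log f\bigr)\,dP .
\end{equation}
\item Let $B$ be bounded and positive, let $g\ge0$, and suppose that
$w=e^{\lambda G_B}$, $g$ and $g\log g$ are integrable. Then
\begin{equation}\label{eq:Kw}
  K(g\|w)=\int g\log g\,dP-\lambda C(\Sigma_g,B)-|g|+|w| .
\end{equation}
If $B$ is also trace class, then
\begin{equation}\label{eq:gap}
  \alpha|w|+\beta\Tr B=\Phi(g)+\alpha K(g\|w)+\beta D(\Sigma_g\|B).
\end{equation}
All terms in \eqref{eq:Kw} and \eqref{eq:gap} are finite.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functions $-g\log f$ and $gG_{\Sigma_f}$ have integrable negative parts,
because $\log f\le f$ and $G_{\Sigma_f}$ is bounded below. Expand $K(g\|f)$, and
substitute
$S(\Sigma_g)+D(\Sigma_g\|\Sigma_f)=\int gG_{\Sigma_f}\,dP+|f|-|g|$ from
Lemma~\ref{lem:cross}. The terms $\int g\log g\,dP$ and $|g|$ cancel.

(ii) The inequality $\kappa(g,w)\ge0$ reads $\lambda gG_B\le g\log g-g+w$. Hence
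$gG_B$ is integrable, and expanding $\kappa$ gives \eqref{eq:Kw}. If $B$ is trace
class, Lemma~\ref{lem:cross}(iv) shows that $S(\Sigma_g)$ and $D(\Sigma_g\|B)$ are
finite. Substitute that identity into \eqref{eq:Kw} and multiply by $\alpha$.
\end{proof}

\section{Proofs for Section~\ref{sec:target}}\label{app:target}

Let $V$ be the supremum of $\Phi(g)$ over bounded $g\ge0$. Call a nonnegative
$r\in L^1(P)$ a \emph{fixed point} if $r=\exp(\lambda G_{\Sigma_r})$ almost surely.

\begin{lemma}[Unnormalized fixed points]\label{lem:fixed}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $r$ is a fixed point and $g$ is bounded with $0\le g\le r$, then
$\Phi(g)\ge|g|$.
\item A fixed point exists if and only if $V<\infty$. It is then almost surely
unique, and $|r|=V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\Sigma_g\preceq\Sigma_r$, Lemma~\ref{lem:cross}(ii) gives
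\[
  \alpha\int g\log g\,dP\le\alpha\int g\log r\,dP
  =\beta C(\Sigma_g,\Sigma_r)\le\beta S(\Sigma_g).
\]

(ii) \emph{Necessity and uniqueness.} Let $r$ be a fixed point. By \eqref{eq:gap}
with $B=\Sigma_r$,
\begin{equation}\label{eq:upperV}
  \Phi(g)+\alpha K(g\|r)\le|r|\qquad\text{for all bounded }g\ge0 .
\end{equation}
Thus $V\le|r|$. Part (i) with $g=\min\{r,M\}$ and $M\to\infty$ gives $V\ge|r|$. If
$r'$ is another fixed point, take $g=\min\{r',M\}$ in \eqref{eq:upperV}. By (i),
$\alpha K(g\|r)\le V-|g|\to0$. Fatou's lemma gives $K(r'\|r)=0$, so $r'=r$.

\emph{Step 1: a maximizing sequence converges.} Now assume $V<\infty$, so that
$S(\Sigma_g)<\infty$ for all bounded $g\ge0$. Let $g,g'\ge0$ be bounded, let
$\theta\in(0,1)$, and put $f=(1-\theta)g'+\theta g$. The right side of
\eqref{eq:affine} is affine in $g$, and $\Delta(f,f)=0$. Therefore
\begin{equation}\label{eq:mix}
  (1-\theta)\bigl[\Phi(g')+\Delta(g',f)\bigr]
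  +\theta\bigl[\Phi(g)+\Delta(g,f)\bigr]=\Phi(f)\le V .
\end{equation}
Choose bounded $g_j\ge0$ with $\delta_j:=V-\Phi(g_j)\to0$. For $f=(g_j+g_l)/2$,
inequality \eqref{eq:mix} gives
$K(g_j\|f)+K(g_l\|f)\le(\delta_j+\delta_l)/\alpha$. By \eqref{eq:kappa}, the
sequence $\sqrt{g_j}$ is Cauchy in $L^2(P)$. After passing to a subsequence, $g_j$
converges in $L^1(P)$ and almost surely to some $r\ge0$.

\emph{Step 2: an inequality for the limit.} Fix a bounded $g\ge0$. Choose
$\theta_j\in(0,1)$ with $\theta_j\to0$ and $\delta_j/\theta_j\to0$, and put
$f_j=(1-\theta_j)g_j+\theta_jg$. By \eqref{eq:mix},
\[
  \Phi(g)+\Delta(g,f_j)\le V+\delta_j/\theta_j .
\]
We have $f_j\to r$ in $L^1(P)$ and almost surely, so $\Sigma_{f_j}\to\Sigma_r$ in
trace norm. Fatou's lemma applies to $K(g\|f_j)$. Since $S(\Sigma_g)<\infty$,
parts (i) and (iv) of Lemma~\ref{lem:cross} show that $D(\Sigma_g\|\cdot)$ is
lower semicontinuous in trace norm. Hence $\Phi(g)+\Delta(g,r)\le V$. By
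\eqref{eq:affine}, this means
\begin{equation}\label{eq:cone}
  |r|+\int g\,\bigl(\beta G_{\Sigma_r}-\alpha\log r\bigr)\,dP\le V
  \qquad\text{for all bounded }g\ge0 .
\end{equation}

\emph{Step 3: the limit is a fixed point.} Taking $g=0$ in \eqref{eq:cone} gives
$|r|\le V$. Taking arbitrarily large multiples of the indicator of
$\{\beta G_{\Sigma_r}>\alpha\log r\}$ shows that this set is null. Thus
$w:=\exp(\lambda G_{\Sigma_r})\le r$ almost surely, and $w$ is integrable. Apply
\eqref{eq:gap} with $B=\Sigma_r$ and take the supremum over bounded $g$:
\[
  V\le\alpha|w|+\beta|r|\le|r|\le V .
\]
So $|w|=|r|$. Together with $w\le r$, this gives $w=r$ almost surely.
\end{proof}

\begin{lemma}[Spectral bound]\label{lem:spec}
Let $E$ be measurable, and put $\Sigma_E:=\int_E\Gamma\,dP$. If $g\ge0$ is bounded
and vanishes outside $E$, then $\Phi(g)\le\Tr\Sigma_E^\alpha$.
\end{lemma}
\begin{proof}
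We may assume that $P(E)>0$ and that $B:=\Sigma_E^\alpha$ is trace class. Let
$(\nu_i,v_i)$ be an eigensystem of $\Sigma_E$. The numbers
$\pi_i(x)=\ip{v_i}{\Gamma(x)v_i}$ sum to one, and $\int_E\pi_i\,dP=\nu_i$. In
particular, $\pi_i=0$ almost everywhere on $E$ when $\nu_i=0$. Since
$\lambda G_B(x)=\sum_i\pi_i(x)\log\nu_i^{-\beta}$, Jensen's inequality gives
\[
  \int_Ee^{\lambda G_B}\,dP
  \le\sum_{i:\nu_i>0}\nu_i^{-\beta}\int_E\pi_i\,dP=\Tr B .
\]
Now apply \eqref{eq:gap} to the restriction of $P$ to $E$, which leaves $\Phi(g)$
unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Normalization.} We use $G_{cB}=G_B-\log c$. If $Q$ is self-consistent with
density $q$, then $r=Z_Q^\alpha q$ satisfies
$\exp(\lambda G_{\Sigma_r})=Z_Q^{-\beta}Z_Qq=r$. Conversely, if $r$ is a fixed
point, then $r>0$ almost surely, and $Q=rP/|r|$ is self-consistent with
$Z_Q=|r|^{1+\lambda}$. By Lemma~\ref{lem:fixed}, $\Qs$ exists exactly when
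$V<\infty$. It is then unique, and
\begin{equation}\label{eq:r}
  r=W\,\frac{d\Qs}{dP},\qquad W=|r|=V .
\end{equation}
If $Q$ has density $q$ and $\KL(Q\|P)<\infty$, then for $c>0$,
\begin{equation}\label{eq:scale}
  \Phi(cq)=c-c\log c-\alpha cF_\lambda(Q),\qquad\text{so}\qquad
  \sup_{c>0}\Phi(cq)=e^{-\alpha F_\lambda(Q)} .
\end{equation}
In particular, $V\le\exp(-\alpha\inf F_\lambda)$.

\emph{Parts (i) and (ii).} If $\inf F_\lambda>-\infty$, then $V<\infty$ and $\Qs$
exists. Conversely, suppose that $\Qs$ exists. Apply \eqref{eq:gap} with
$B=\Sigma_r=W\Sigma_{\Qs}$ and $g=Wq$, use \eqref{eq:scale}, and divide by
$\alpha W$. This gives
\[
  F_\lambda(Q)=-\log Z_{\Qs}+\KL(Q\|\Qs)+\lambda D(\Sigma_Q\|\Sigma_{\Qs}).
\]
Hence $\inf F_\lambda\ge-\log Z_{\Qs}$. The reverse inequality is
$V\le\exp(-\alpha\inf F_\lambda)$. This proves the equivalence and
\eqref{eq:pyth}. Lemma~\ref{lem:spec} with $E=\cX$ gives $V\le\Tr\Sigma_P^\alpha$,
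and \eqref{eq:scale} with $Q=P$ gives $V\ge e^{\beta H(P)}$. Since
$\Sigma_{\Qs}\preceq I$, we have $G_{\Qs}\ge0$. Thus $d\Qs/dP\ge1/Z_{\Qs}$, and
the two measures have the same null sets.

Suppose next that $\inf F_{\lambda'}>-\infty$ for some $\lambda'>\lambda$. The
identity
\[
  (1-\lambda/\lambda')\,\KL(Q\|P)=F_\lambda(Q)-(\lambda/\lambda')F_{\lambda'}(Q)
\]
shows that $\KL(Q\|P)=K(q\|1)$ is bounded along a minimizing sequence for
$F_\lambda$. By \eqref{eq:pyth} and \eqref{eq:kappa}, a subsequence of the
densities converges almost surely to $d\Qs/dP$. Fatou's lemma gives
$\KL(\Qs\|P)<\infty$.

\emph{Part (iii).} Let $g=\min\{r,M\}\mathbf 1_E$. Lemmas~\ref{lem:fixed}(i)
and~\ref{lem:spec} give $|g|\le\Phi(g)\le\Tr\Sigma_E^\alpha$. As $M\to\infty$, the
left side tends to $W\Qs(E)$.

\emph{Part (iv).} By concavity, $\Tr\Sigma_E^\alpha\le d^\beta P(E)^\alpha$.
Together with (i) and (iii), this gives existence and the bound on $\Qs(E)$. Since
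$G_{\Qs}$ is almost surely finite, $\Gamma(x)$ almost surely vanishes on the kernel
of $\Sigma_{\Qs}$. Hence $G_{\Qs}\le-\log\sigma$ almost surely, where $\sigma$ is
the smallest positive eigenvalue of $\Sigma_{\Qs}$. The density is therefore
bounded, so $\KL(\Qs\|P)<\infty$ and (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The first condition in \eqref{eq:kernel} makes $y\mapsto k(y,\cdot)$ continuous,
so the feature space is separable and $\Gamma$ is measurable. Let
$U_j=\{x:z(x)\in j+[0,1)^m\}$. For a distribution $Q$, put $q_j=Q(U_j)$ and
$\Sh(q)=-\sum_jq_j\log q_j$. We first show that, for a constant $c$ depending only
on $c_0,\gamma,m$,
\begin{equation}\label{eq:compare}
  \Sh(q)-c\le H(Q)\le\Sh(q)+c .
\end{equation}

\emph{Upper bound.} For $q_j>0$, let $\sigma_j$ be the covariance of
$Q(\cdot\mid U_j)$. Since $\Sigma_Q\succeq q_j\sigma_j$, Lemma~\ref{lem:cross}
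gives
\[
  H(Q)=\sum_jq_jC(\sigma_j,\Sigma_Q)\le\Sh(q)+\sum_jq_jS(\sigma_j).
\]
Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\sigma_j$. For $l\ge0$, divide the
cube into $2^{lm}$ equal subcubes, and let $\Pi$ project onto the span of the
features of their centers. Since $\|k(y,\cdot)-k(y',\cdot)\|^2=2-2k(y,y')$, we
have $\|(I-\Pi)\phi(x)\|^2\le c_12^{-l\gamma}$ on $U_j$, where
$c_1=2c_0m^{\gamma/2}$. The rank of $\Pi$ is at most $2^{lm}$, so
\[
  \sum_{i>2^{lm}}s_i\le\Tr\bigl((I-\Pi)\sigma_j\bigr)\le c_12^{-l\gamma}.
\]
Summing over the ranges $2^{lm}<i\le2^{(l+1)m}$ gives
$\sum_is_i\log i\le c_1m\log2\sum_{l\ge0}(l+1)2^{-l\gamma}=:c_2$. Gibbs'
inequality against the probabilities $6/(\pi i)^2$ now yields
$S(\sigma_j)\le2c_2+\log(\pi^2/6)$.

\emph{Lower bound.} By \eqref{eq:kernel}, there are positive numbers
$(b_u)_{u\in\mathbb Z^m}$ with finite sum $b$ such that
$k(z(x),z(x'))^2\le b_{j-l}$ for $x\in U_j$ and $x'\in U_l$. The numbers
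$y_j=b^{-1}\sum_lb_{j-l}q_l$ form a probability vector. For $x\in U_j$,
Lemma~\ref{lem:cross}(iii) gives
\[
  G_Q(x)\ge-\log\int k(z(x),z(x'))^2\,Q(dx')\ge-\log(by_j).
\]
Integrating against $Q$ and using Gibbs' inequality gives $H(Q)\ge\Sh(q)-\log b$.

\emph{Reduction to orthogonal features.} By Jensen's inequality on each cell,
$\KL(Q\|P)\ge\KL(q\|p)$. For any $q\ll p$, equality holds when $Q$ has density
$q_j/p_j$ on $U_j$. By \eqref{eq:compare}, $F_\lambda$ is therefore bounded below
if and only if $\KL(q\|p)-\lambda\Sh(q)$ is bounded below. The latter is the
objective of Example~\ref{ex:orth}. Applying Theorem~\ref{thm:main}(i) to both
problems completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

\subsection{The upper bound}

Let $r$ be the fixed point \eqref{eq:r}. Write $T_t:=A_{t-1}/t$ and
$\tau_t:=t^{-\alpha}$, so that $B_t=T_t+\tau_tI$. The next two lemmas bound the
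same quantity, $|w_t|+\lambda\Tr T_t$, from above and from below.

\begin{lemma}[Bound along the pass]\label{lem:online}
The iterates \eqref{eq:alg} satisfy
\[
  \frac1n\sum_{t=1}^n\E\bigl[K(w_t\|r)+|w_t|+\lambda\Tr T_t\bigr]\le(1+\lambda)W .
\]
\end{lemma}
\begin{proof}
Put $y_t=w_t(X_t)$ and $L_t=A_t/t$. For positive trace-class $B$, let
$f_t(B)=y_tG_B(X_t)+\Tr B$. Then
\[
  \sum_{s\le t}f_s(B)=t\,\bigl[C(L_t,B)+\Tr B\bigr],
\]
which is minimized at $B=L_t$ by Lemma~\ref{lem:cross}(iv). We claim that
$\sum_{t\le n}f_t(L_t)\le\sum_{t\le n}f_t(L_n)$. This is trivial for $n=1$. If it
holds for $n-1$, then
\[
  \sum_{t<n}f_t(L_t)\le\sum_{t<n}f_t(L_{n-1})\le\sum_{t<n}f_t(L_n),
\]
and adding $f_n(L_n)$ proves it for $n$. It follows that
$\sum_tf_t(L_t)\le\sum_tf_t(\Sigma_r)$.

By \eqref{eq:dominate} and Lemma~\ref{lem:cross}(ii),
$\log y_t=\lambda G_{B_t}(X_t)\le\lambda G_{L_t}(X_t)$. Also
$\Tr T_t\le\Tr L_t$. Hence, almost surely,
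\begin{equation}\label{eq:btl}
  \sum_t\bigl[y_t\log y_t+\lambda\Tr T_t\bigr]
  \le\lambda\sum_tf_t(L_t)\le\lambda\sum_tf_t(\Sigma_r)
  =\sum_t\bigl[y_t\log r(X_t)+\lambda W\bigr].
\end{equation}
Both ends are integrable, because $y_t\le n^\beta$ and
$-\lambda\log W\le\log r\le r$. The function $w_t$ depends only on
$X_1,\dots,X_{t-1}$, so
\[
  \E\Bigl[y_t\log\frac{y_t}{r(X_t)}\Bigr]
  =\E\int w_t\log\frac{w_t}{r}\,dP=\E\bigl[K(w_t\|r)+|w_t|\bigr]-W .
\]
Taking expectations in \eqref{eq:btl} proves the lemma.
\end{proof}

Define $h(u):=u(1+\log(1/u))$ for $0\le u\le1$, and $h(u):=1$ for $u\ge1$. This
function is nondecreasing and concave, with $h(0)=0$. For $u\le1$ we have
$\beta h(u)\le u(1+\log u^{-\beta})\le u^{1-\beta}$. Therefore
\begin{equation}\label{eq:h}
  h(u)\le\beta^{-1}\min\{1,u\}^\alpha\qquad(u\ge0).
\end{equation}

\begin{lemma}[Cost of the ridge]\label{lem:ridge}
Let $g\ge0$ be bounded, and let $a_i$ be the eigenvalues of $\Sigma_g$. Let $T$ be
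positive and trace class, let $\tau>0$, and put $w=\exp(\lambda G_{T+\tau I})$.
Then
\[
  |w|+\lambda\Tr T\ge(1+\lambda)\Phi(g)+K(g\|w)-\lambda\tau\sum_ih(a_i/\tau).
\]
\end{lemma}
\begin{proof}
Since $\Qs$ exists, $S(\Sigma_g)$ is finite, and so is $\sum_ih(a_i/\tau)$. For
$a\ge0$, the function $y\mapsto y-a\log(y+\tau)$ on $[0,\infty)$ is minimized at
$y=\max\{a-\tau,0\}$. Evaluating it there gives
\[
  y-a\log(y+\tau)\ge a-a\log a-\tau h(a/\tau).
\]
Apply this with $a=a_i$ and $y=\ip{u_i}{Tu_i}$, where $(u_i)$ is a complete
eigenbasis of $\Sigma_g$. Summing over $i$ and using Lemma~\ref{lem:cross}(iii),
\[
  \Tr T+C(\Sigma_g,T+\tau I)\ge|g|+S(\Sigma_g)-\tau\sum_ih(a_i/\tau).
\]
Insert this into \eqref{eq:Kw}, and use
$(1+\lambda)\Phi(g)=(1+\lambda)|g|-\int g\log g\,dP+\lambda S(\Sigma_g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: an oracle inequality.} Fix a bounded $g$ with $0\le g\le r$, and let
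$a_1\ge a_2\ge\cdots$ be the eigenvalues of $\Sigma_g$. Apply
Lemma~\ref{lem:ridge} to each pair $(T_t,\tau_t)$, and substitute the result into
Lemma~\ref{lem:online}. We have $\Phi(g)\ge|g|$ by Lemma~\ref{lem:fixed}(i). We
also have $h(a_i/\tau_t)\le h(a_i/\tau_n)$ and
$\frac\lambda n\sum_{t\le n}\tau_t\le\lambda\tau_n/\beta=(1+\lambda)\tau_n$.
Therefore
\begin{equation}\label{eq:oracle}
  \E\bigl[K(w_J\|r)+K(g\|w_J)\bigr]
  \le(1+\lambda)\Bigl[W-|g|+\tau_n\sum_ih(a_i/\tau_n)\Bigr].
\end{equation}

\emph{Step 2: normalization.} For $u\ge0$, the minimum of $cu+\kappa(c,W)$ over
$c>0$ is attained at $c=We^{-u}$ and equals $W(1-e^{-u})$. Hence
\begin{equation}\label{eq:norm}
\begin{aligned}
  K(w_J\|r)&=|w_J|\,\KL(\Qh\|\Qs)+\kappa(|w_J|,W)
     \ge W\bigl(1-e^{-\KL(\Qh\|\Qs)}\bigr),\\
  K(r\|w_J)&=W\,\KL(\Qs\|\Qh)+\kappa(W,|w_J|)\ge W\,\KL(\Qs\|\Qh).
\end{aligned}
\end{equation}

\emph{Part (i).} We may assume $\Psi_n(\mu)<\infty$, which implies
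$\sum_i\mu_i^\alpha<\infty$. Take $M=n^\beta$, $g=\min\{r,M\}$ and $E=\{r>M\}$.
Since $\Sigma_E\preceq\Sigma_P$, the ordered eigenvalues $\nu_i$ of $\Sigma_E$
satisfy $\nu_i\le\mu_i$. The tail bound \eqref{eq:tail} gives
\[
  W-|g|=W\Qs(E)-MP(E)\le\sum_i\bigl(\nu_i^\alpha-n^\beta\nu_i\bigr)\le\Psi_n(\mu).
\]
For the last step, a term is nonpositive if $\nu_i\ge1/n$, and is at most
$\min\{\mu_i,1/n\}^\alpha$ otherwise. Next, $\Sigma_g\preceq M\Sigma_P$ gives
$a_i/\tau_n\le n\mu_i$. By \eqref{eq:h},
\[
  \tau_n\sum_ih(a_i/\tau_n)
  \le\beta^{-1}n^{-\alpha}\sum_i\min\{1,n\mu_i\}^\alpha=\beta^{-1}\Psi_n(\mu).
\]
As $1+1/\beta=2+1/\lambda$, the claim follows from \eqref{eq:oracle},
\eqref{eq:norm} and \eqref{eq:loss}.

\emph{Part (ii).} By Theorem~\ref{thm:main}(iv), we may take $g=r$. Since $h\le1$,
the right side of \eqref{eq:oracle} is at most $(1+\lambda)d\tau_n$. Now use both
lines of \eqref{eq:norm}.

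\emph{Part (iii).} Fix $M$ and take $g=\min\{r,M\}$. Each term
$\tau_nh(a_i/\tau_n)$ is at most $\tau_n$, so it tends to zero. By concavity it is
also at most $h(a_i)$, which is summable because $S(\Sigma_g)<\infty$. Dominated
convergence in \eqref{eq:oracle} gives
$\limsup_n\E K(w_J\|r)\le(1+\lambda)(W-|g|)$. Let $M\to\infty$ and apply
\eqref{eq:norm}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the family of generators.} Write $\Psi=\Psi_n(\bar\mu)$, and put
$b_j=\min\{\bar\mu_{2j+1},1/n\}$ for $j\ge1$. The terms of $\Psi$ with indices
$2j+1$ and $2j+2$ are each at most $b_j^\alpha$. The first two terms equal
$b_1^\alpha$, because $n\ge1/\bar\mu_3$. Thus $\Psi\le4\sum_jb_j^\alpha$. Let $N$
be the smallest integer with
\[
  \omega:=\sum_{j\le N}b_j^\alpha\ge\tfrac15\min\{1,\Psi\}.
\]
Then $\omega\le6/5$, and $b_j>0$ for $j\le N$.

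For $\xi\in\{0,1\}^N$, define $P_\xi$ as follows. In the pair $\{2j,2j+1\}$, the
\emph{heavy} symbol $2j+\xi_j$ has mass $b_j/4$, and the other, \emph{light},
symbol has mass $b_j/16$. These masses total at most $5\omega/16<1$, and symbol
$1$ receives the rest. We have $P_\xi(\{i\})\le\bar\mu_i$ for every $i$, so the
ordered eigenvalues also obey the envelope. By Example~\ref{ex:orth},
$W\le1+2\omega\le4$. Hence the target gives pair $j$ a mass of at least
$(b_j/4)^\alpha/4\ge b_j^\alpha/16$.

\emph{Step 2: the cost of a misordered pair.} Call pair $j$ \emph{misordered} if
$w(\text{light})\le w(\text{heavy})$. The vectors $\sqrt{\Qs}$ and $\sqrt{Q_w}$
have unit length, so
\[
  \ell(Q_w,\Qs)=\min_{c\in\R}\sum_i\bigl(\sqrt{\Qs(i)}-c\sqrt{Q_w(i)}\bigr)^2
  \ge\sum_{j\le N}\;\min_{c\in\R}\sum_{i\in\{2j,2j+1\}}
     \bigl(\sqrt{\Qs(i)}-c\sqrt{Q_w(i)}\bigr)^2 .
\]
Order the two coordinates of a pair as (heavy, light). The restriction of
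$\sqrt{\Qs}$ to the pair has slope $2^{-\alpha}\in(1/2,1)$. If the pair is
misordered, the restriction of $\sqrt{Q_w}$ has slope in $(0,1/2]$. The angle
between the two then lies in $[\eta,\pi/4]$, and the pair contributes at least
$\sin^2\eta\cdot b_j^\alpha/16$.

\emph{Step 3: averaging.} Draw $\xi$ uniformly. Pair $j$ has mass
$5b_j/16\le5/(16n)$ under every $P_\xi$, so the pilot misses it with probability at
least $1/2$. Conditionally on that event, $\xi_j$ is uniform and independent of
the pilot and of the rule's randomness. The pair is then misordered with
probability at least $1/2$. Averaged over $\xi$, the expected loss is therefore at
least
\[
  \frac14\cdot\frac{\sin^2\eta}{16}\,\omega
  \ge\frac{\sin^2\eta}{320}\min\{1,\Psi\},
\]
and some $P_\xi$ attains this bound.
\end{proof}

\end{document}
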